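# A Short Proof of Strong Consistency for Random-Weighting Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ng and Newton (2022, Theorem 5.1) show that the random-weighting posteriors for K-means, DP-means and scaled DP-means concentrate on the optimal population centroids, provided that this optimum is unique and the data have a finite second moment. We prove all three cases, under the same assumptions, by one short argument. Along a subsequence of optimizers, centroids that escape to infinity or merge are replaced by arbitrary points. A lower Riemann sum shows that every set completed in this way is optimal, so uniqueness forces that nothing was replaced. The proof needs no uniform law of large numbers, no preliminary bound on the centroids, and no theory of weak convergence. Consistency of the number of clusters and of the Voronoi partition follows as well.

**Keywords:** Bayesian bootstrap, random weighting, K-means, DP-means, strong consistency, Bayesian nonparametric learning (NPL).

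## 1 Introduction

**Motivation.** Bayesian NPL produces posterior draws by minimizing a randomly weighted loss (Lyddon et al., 2018; Fong et al., 2019). Ng and Newton (2022) apply this idea to K-means and to variants of the DP-means criterion of Kulis and Jordan (2012). Their main theoretical guarantee, Theorem 5.1, is that the posterior of the set of centroids is strongly consistent in the Hausdorff metric. The obstacles to a proof are that the loss is unbounded, the centroids range over a non-compact space, and their number may depend on the data.

**Related work.** For unweighted K-means there are three established routes to consistency.

- Pollard (1981) confines the centroids to a fixed ball by a recursion on $K$, then applies a uniform strong law on that ball.
- Pollard (1982), Abaya and Wise (1984), Cuesta and Matrán (1988), and Graf and Luschgy (2000) start from convergence of the empirical distribution, in Wasserstein distance or through a coupling, and prove that optimal centroids are stable under it. Jaffe (2022) extends this approach to a data-dependent number of clusters, whose convergence is a separate step. Groisman et al. (2026) give a short subsequence argument for compact spaces, based on a continuity lemma of Jaffe.
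- Thorpe et al. (2015) use $\Gamma$-convergence. They combine weak convergence of empirical measures, a Fatou lemma for varying measures (Feinberg et al., 2014), and a boundedness proposition that compares $K$ with $K-1$ centroids. Their lower-limit inequality is the closest counterpart of our (3.5).

We borrow three ideas. Bounding a loss from below by local infima goes back to Wald (1949). Allowing centroids to tend to infinity is familiar in quantization theory (e.g., Sabin and Gray, 1986). Pollard (1981) observed that a set with too few points can be augmented arbitrarily, and deduced from uniqueness that the optimal loss decreases strictly with the number of centroids.

**Our contribution.** We apply Pollard's augmentation directly to a subsequential limit of the sample optimizers. One inequality then identifies the limit, rules out escaping and merging centroids, and determines their number. The only results used are Kolmogorov's strong law, the Bolzano–Weierstrass theorem, Fubini's theorem, and monotone and bounded convergence.

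Section 2 writes the three criteria in a common form. Section 3 proves Ng and Newton's Theorem 5.1 and deduces the partition result of their Theorem 5.2. Their derivation of the DP-rich loss and their normal limit for a fixed partition are separate results, which we do not revisit.

## 2 Preliminaries

### 2.1 Clustering parameters and loss functions

Let $y_1,y_2,\dots$ be i.i.d. from a distribution $F_*$ on $\mathbb R^d$. Fix a norm $\|\cdot\|$ and a penalty $p:\{1,2,\dots\}\to[0,\infty]$, not identically infinite, with $p(k)\to\infty$ as $k\to\infty$. For a finite nonempty set $A\subset\mathbb R^d$ and a distribution $F$, put

$$
l(A,y)=\min_{a\in A}\|y-a\|^2,\qquad
\mathscr L(A,F)=\int l(A,y)\,dF(y)+p(|A|). \tag{2.1}
$$

The three parts of Ng and Newton's Theorem 5.1 correspond to the following choices, where $\lambda_0>0$ and $\Sigma_0$ is symmetric positive definite.

| Part | Procedure | Squared norm of $x$ | Penalty $p(k)$ |
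|---|---|---|---|
| (a) | RW K-means | $x'x$ | $0$ if $k=K$, otherwise $\infty$ |
| (b) | RW DP-means | $x'x$ | $\lambda_0k$ |
| (c) | RW SDP-means | $x'\Sigma_0^{-1}x$ | $\lambda_0k$ |

We write $\mathcal D_{\mathcal H}$ for the Hausdorff distance. All norms on $\mathbb R^d$ are equivalent, so convergence in $\mathcal D_{\mathcal H}$ does not depend on which one is used.

### 2.2 Random weights and the posterior

Let $W_1,W_2,\dots$ be i.i.d. standard exponential variables, independent of the data, and set

$$
F_n^w=\frac{\sum_{i=1}^nW_i\,\delta_{y_i}}{\sum_{i=1}^nW_i}. \tag{2.2}
$$

The normalized weights have the $\mathrm{Dir}(1,\dots,1)$ distribution, so $F_n^w$ is a Bayesian bootstrap draw (Rubin, 1981). The NPL posterior $\Pi_n(\cdot\mid y)$ is the conditional law, given the data, of a measurable minimizer $A_n$ of $\mathscr L(\cdot,F_n^w)$. It depends only on the law of the weights at sample size $n$. We therefore lose nothing by using one sequence $(W_i)$ for all $n$.

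## 3 Large Sample Asymptotics

### 3.1 The set of centroids

**Theorem 3.1 (Strong consistency for the set of centroids).** *Assume that $F_*$ has a finite second moment and that $\mathscr L(\cdot,F_*)$ has a unique minimizer $A_*$. Then, with probability one, $|A_n|=|A_*|$ for all large $n$ and $\mathcal D_{\mathcal H}(A_n,A_*)\to0$. Moreover, for every $\epsilon>0$,*

$$
\Pi_n\big(A:\mathcal D_{\mathcal H}(A,A_*)>\epsilon\ \big|\ y\big)\to0\qquad a.s.\ P_{F_*}^{(\infty)}. \tag{3.1}
$$

***Proof of Theorem 3.1.*** Let $\mathcal Q_m$ be the finite partition of $[-m,m)^d$ into half-open dyadic cubes of side $2^{-m}$. For a cube $Q$, write

$$
l(A,Q)=\inf_{y\in Q}l(A,y)=\min_{a\in A}\operatorname{dist}(a,Q)^2 .
$$

*Step 1: the strong law.* If $g$ is $F_*$-integrable, the strong law applied to $W_ig(y_i)$ and to $W_i$ gives $\int g\,dF_n^w\to\int g\,dF_*$ almost surely. The function $l(A_*,\cdot)$ is integrable, and there are countably many dyadic cubes. Hence, with probability one,

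$$
\mathscr L(A_*,F_n^w)\to\mathscr L(A_*,F_*)
\quad\text{and}\quad
F_n^w(Q)\to F_*(Q)\ \text{ for every dyadic cube }Q. \tag{3.2}
$$

Fix such an outcome. Since $A_n$ does at least as well as $A_*$ under $F_n^w$,

$$
\limsup_n\mathscr L(A_n,F_n^w)\le\mathscr L(A_*,F_*)<\infty. \tag{3.3}
$$

In particular $|A_n|$ is bounded, because $p(k)\to\infty$.

*Step 2: complete the limit arbitrarily.* Every subsequence has a further subsequence along which $A_n=\{a_{n,1},\dots,a_{n,k}\}$ has constant size $k$, and each $a_{n,j}$ either converges or tends to infinity in norm. Work along this further subsequence. Let $C$ be the set of finite limits, which has at most $k$ points and may be empty. Let $B$ be **any** set of exactly $k$ points that contains $C$.

For a cube $Q$, each $\operatorname{dist}(a_{n,j},Q)$ tends either to $\infty$ or to $\operatorname{dist}(b,Q)$ for some $b\in B$. Therefore

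$$
\liminf_n l(A_n,Q)\ge l(B,Q). \tag{3.4}
$$

*Step 3: every completion is optimal.* By (3.2)–(3.4), for each $m$,

$$
\begin{aligned}
\mathscr L(A_*,F_*)
&\ge p(k)+\liminf_n\sum_{Q\in\mathcal Q_m}l(A_n,Q)\,F_n^w(Q)\\
&\ge p(k)+\sum_{Q\in\mathcal Q_m}l(B,Q)\,F_*(Q).
\end{aligned} \tag{3.5}
$$

Since $l(B,\cdot)$ is continuous and nonnegative, the step functions $\sum_{Q\in\mathcal Q_m}l(B,Q)\mathbf 1_Q$ increase to it as $m\to\infty$. Monotone convergence gives $\mathscr L(A_*,F_*)\ge\mathscr L(B,F_*)$, so $B=A_*$ by uniqueness.

If $|C|<k$, there would be infinitely many choices of $B$, and they cannot all equal $A_*$. Thus $|C|=k$ and $C=A_*$. In other words, all $k$ centroids converge, and their limits are the $k$ points of $A_*$. The original subsequence was arbitrary, so the full sequence satisfies $|A_n|=|A_*|$ eventually and $\mathcal D_{\mathcal H}(A_n,A_*)\to0$.

*Step 4: condition on the data.* By Fubini's theorem, for almost every data sequence the indicator $\mathbf 1\{\mathcal D_{\mathcal H}(A_n,A_*)>\epsilon\}$ tends to zero for almost every weight sequence. Its expectation over the weights is the probability in (3.1), which tends to zero by bounded convergence. $\square$

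**Comments on the assumptions of Theorem 3.1.** With the choices in Section 2.1, (3.1) is exactly Ng and Newton's (5.15), (5.17) and (5.19), under their hypotheses. Part (a) requires uniqueness only for the given $K$. The second moment is used only to make $l(A_*,\cdot)$ integrable. Without that moment, even unweighted K-means can be inconsistent (Blanchard et al., 2025).

Ng and Newton also take the weighted minimizer to be unique. Here any measurable choice will do, and one always exists in cases (a)–(c). For each partition of $\{1,\dots,n\}$, form the set of weighted block means. In case (a), use at most $K$ blocks and fill the set up to $K$ points with the first unused terms of a fixed sequence of distinct points. A set $A$ of finite loss does no better than the candidate built from its own nearest-centroid assignment. The first best candidate, in a fixed ordering of the finitely many partitions, is therefore a measurable minimizer.

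**Comments on the proof.** The table lists the components of earlier consistency proofs that are absent here.

| Earlier component | What takes its place |
|---|---|
| Uniform strong law, Wasserstein or weak convergence, coupling | The ordinary strong law in (3.2) |
| Continuity in the measure, or a Fatou lemma for varying measures | The finite sum in (3.5) |
| A bounding ball, or a strict gap between $K-1$ and $K$ centroids | The freedom to choose $B$ |
| Separate convergence of the number of clusters | The same freedom to choose $B$ |

The main text of Ng and Newton (2022) does not include a proof of Theorem 5.1, and we have not been able to consult their supplement or the corresponding part of Ng (2022). The comparison is therefore with the arguments described in Section 1. To yield Theorem 5.1, those would still have to be adapted to the random weights and the penalty.

**Remark 3.1 (Approximate minimizers).** The proof uses the optimality of $A_n$ only through (3.3). It therefore applies whenever $\mathscr L(A_n,F_n^w)\le\mathscr L(A_*,F_n^w)+o(1)$ almost surely.

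For example, take the criterion in (b) or (c), written in terms of centroids and assignments, and subtract the rich-gets-richer term $\lambda_2\sum_k\log\Gamma(n_k)$, where $n_k\ge1$ are the cluster sizes. This term lies between $0$ and $\lambda_2\,n\log n$, so the resulting optimal centroids minimize (2.1) to within $\lambda_2\,n\log n$. They are consistent when $\lambda_2=o\big((n\log n)^{-1}\big)$, as noted in Ng and Newton's Remark 5.1.

### 3.2 The Voronoi partition

In cases (a)–(c), let $\mathcal P_n$ and $\mathcal P_*$ be the Voronoi partitions generated by $A_n$ and $A_*$. Points with more than one nearest centroid lie in finitely many hyperplanes, so they form a Lebesgue-null set and may be assigned arbitrarily.

Given a finite measure $\nu$, we compare partitions by their symmetric-difference distance (cf. Leonardi and Tamanini, 2002),

$$
\mathcal D_{\mathcal L}(\mathcal P,\mathcal P')=\min_\sigma\sum_j\nu\big(V_j\,\triangle\,V'_{\sigma(j)}\big).
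$$

Here $V_j$ and $V_j'$ are the cells, the shorter list is filled with empty cells, and $\sigma$ runs over permutations. Under the hypotheses of Ng and Newton's Theorem 5.2, $F_*$ is absolutely continuous with bounded support $\Omega$. The next result then covers both $\nu=F_*$ and Lebesgue measure on $\Omega$.

**Theorem 3.2 (Strong consistency for the partition).** *In any of the cases (a)–(c), adopt the assumptions of Theorem 3.1, and let $\nu$ be finite and absolutely continuous with respect to Lebesgue measure. Then, for every $\epsilon>0$,*

$$
\Pi_n\big(\mathcal P:\mathcal D_{\mathcal L}(\mathcal P,\mathcal P_*)>\epsilon\ \big|\ y\big)\to0\qquad a.s.\ P_{F_*}^{(\infty)}.
$$

***Proof of Theorem 3.2.*** Write $A_*=\{a_1,\dots,a_k\}$. By Theorem 3.1, with probability one we can label $A_n=\{a_{n,1},\dots,a_{n,k}\}$ for all large $n$ so that $a_{n,j}\to a_j$. Let $V_{n,j}$ and $V_j$ be the corresponding cells.

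For $\nu$-almost every $x$, some $a_j$ is strictly closer to $x$ than all the other points of $A_*$. These finitely many strict inequalities persist for $A_n$ when $n$ is large. Hence $\mathbf 1_{V_{n,j}}\to\mathbf 1_{V_j}$ holds $\nu$-almost everywhere for each $j$, and bounded convergence gives $\nu(V_{n,j}\triangle V_j)\to0$. Thus $\mathcal D_{\mathcal L}(\mathcal P_n,\mathcal P_*)\to0$ with probability one. Conditioning on the data as in Step 4 finishes the proof. $\square$
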